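\documentclass[12pt]{amsart}

\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}

\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\numberwithin{equation}{section}

\newcommand\RR{\mathbb{R}}
\newcommand\xx{{\mathbf x}}
\newcommand\zero{{\mathbf 0}}
\newcommand\one{{\mathbf 1}}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Finite geometry of Poisson regression]{Finite geometry of Poisson regression and a Br\'egman inequality for determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}


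\begin{abstract}
We study $D$-optimality within the class of saturated designs for
Poisson regression with $k$ binary factors, negative main effects and
no interactions. Our tool is a sharp analogue for determinants of
Br\'egman's bound for permanents. A nonsingular 0/1-matrix with
arbitrary column sums $n_i$ has absolute determinant at most
$\prod_i \bigl(n_i(n_i-1)^{\binom{n_i}{2}}\bigr)^{1/(n_i^2-n_i+1)}$.
Equality holds exactly for direct sums of projective planes, where
points and triangles count as planes and the orders may differ.
As a consequence, each effect size singles out an order. If the factors
can be arranged into planes of these orders, then the lines together
with the zero setting are optimal among the saturated designs that
contain the zero setting. They are optimal among all saturated designs
if, in addition, no effect size lies between $1/40$ and $\log 2$. For
arbitrary effect sizes of at least $0.168$, planes of order at most
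five give efficiency $1-O(\log k/k)$ among all saturated designs.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The best design for a generalized linear model changes with the
parameters that the experiment is meant to estimate. Kahle, Oelbermann,
and Schwabe~\cite{KOS} proposed to describe this dependence globally,
by dividing parameter space into regions of optimality. In the Rasch
Poisson counts model they did so for one saturated design, the corner
design. In the model without interactions this design switches on one
rule at a time, and it is optimal when the effects are
strong~\cite{GHS}. For weaker effects it pays to combine rules. One
would like to know which combinations to use if the number of distinct
settings is to stay minimal. Equivalence theorems do not decide this,
because the best saturated design need not be an optimal approximate
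design. When all effects vanish, the task is Hadamard's maximal
determinant problem.

We show that finite projective planes govern this problem for negative
effects. The axis of effect sizes splits into explicit intervals, one
for each order, and every rule selects an order by its own effect
alone. Suppose that the rules can be grouped into planes of the selected
orders. By Theorem~\ref{t:design}, the lines of these planes and the
setting with no active rule form the best saturated design that
contains this setting. If each effect size is at most $1/40$ or at
least $\log 2$, they form the best of all saturated designs. Without
any condition on the grouping, the theorem solves the saturated design
problem asymptotically in the number of rules, as long as all effect
sizes are at least $0.168$.

Rules with different effects are used with different frequencies, so we
need a bound on the determinant of a 0/1-matrix that has one factor for
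each column sum. For permanents this is Br\'egman's
theorem~\cite{Bregman}. Our main result, Theorem~\ref{t:bregman}, is
its counterpart for determinants. It holds for all column sums and
comes with all cases of equality. Earlier improvements of Hadamard's
inequality for sparse matrices use a common line sum or the total
number of ones~\cite{BR,Scheinerman,Semonsen,ABW}, and we compare with
them in Section~\ref{s:bregman}. The proof rests on an inequality for
correlation matrices, Proposition~\ref{p:corr}, which remains sharp
when planes of different orders are present at the same time.

\subsection*{Notation}
A vector $\xx\in\{0,1\}^k$ is identified with its support. We write
$\zero$ and $\one$ for the constant vectors, and $a_+=\max(a,0)$.
Logarithms are natural, $0\log(c/0)=0$ for $c\ge0$, and $0^0=1$.

\section{Saturated designs for the Rasch Poisson counts model}
\label{s:model}

We use the independence model of~\cite{KOS}. A test item is generated
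by a \emph{setting} $\xx\in\{0,1\}^k$ of $k$ \emph{rules}. The response
is Poisson distributed with intensity
\[
\lambda(\xx,\beta)=\exp(f(\xx)^T\beta),\qquad f(\xx)=(1,x_1,\dots,x_k)^T .
\]
There are $p=k+1$ parameters. The intercept is to be estimated too, but
its value only rescales the information, so we evaluate designs at
intercept zero. We assume throughout that $\beta_i<0$ for
$i=1,\dots,k$, and call $|\beta_i|$ the \emph{effect size} of
rule~$i$. A positive effect can be made negative by exchanging the two
levels of the rule. The setting $\zero$ is the \emph{basic item}.

An approximate design $w$ is a probability vector on $\{0,1\}^k$. The
$D$-criterion rates it by the determinant of
$M(w,\beta)=\sum_\xx w_\xx\lambda(\xx,\beta)f(\xx)f(\xx)^T$.

\begin{defn}
A \emph{saturated design} is a set $S$ of $p$ settings such that the
matrix $F_S$ with rows $f(\xx)^T$, $\xx\in S$, is nonsingular. With
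$n_i(S)=\sum_{\xx\in S}x_i$, its \emph{value} is
\begin{equation}\label{eq:value}
\Phi(S,\beta)=\log(\det F_S)^2-\sum_{i=1}^k|\beta_i|\,n_i(S).
\end{equation}
\end{defn}

If $w$ is supported on $S$, then
$\det M(w,\beta)=e^{\Phi(S,\beta)}\prod_{\xx\in S}w_\xx$. Hence equal
weights are best, and saturated designs are ranked by their values. The
\emph{efficiency} of $S$ relative to $S'$ is
$\exp\bigl((\Phi(S,\beta)-\Phi(S',\beta))/p\bigr)$. Since
\eqref{eq:value} is affine in $\beta$, the regions of optimality within
any class of saturated designs are cut out by linear inequalities.

\subsection{Plane designs}
A \emph{plane of degree $n\ge1$} consists of $v=n^2-n+1$ points and $v$
lines of $n$ points each, such that any two points lie on exactly one
line. Degree one gives a single point and degree two a triangle. For
$n\ge3$ these are the projective planes of order $n-1$. They exist
whenever $n-1$ is a prime power, and the dual of a plane is a plane of
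the same degree. An incidence matrix $A$ satisfies
$A^TA=(n-1)I+\one\one^T$. Therefore $\log(\det A)^2=v\,g(n)$, where
$g(1)=0$ and
\begin{equation}\label{eq:g}
g(n)=\frac{(n^2-n)\log(n-1)+2\log n}{n^2-n+1}\qquad(n\ge2).
\end{equation}
For $n\ge 2$ we have $\log(n-1)<g(n)\le\log n$, the upper bound by
concavity of the logarithm.

\begin{defn}
Partition the rules into classes and let each class be the point set of
a plane. The lines of all these planes, together with the basic item,
form a \emph{plane design}.
\end{defn}

A plane design $S$ is saturated, and $n_i(S)$ is the degree of the
plane that contains rule~$i$. If all degrees are one, $S$ is the corner
design of~\cite{KOS}. In general
\[
\Phi(S,\beta)=\sum_{i=1}^k\bigl(g(n_i(S))-|\beta_i|\,n_i(S)\bigr).
\]
To maximize a single summand, put $b_1=\infty$ and $b_n=g(n)-g(n-1)$
for $n\ge2$. Table~\ref{tab:b} lists the first values.

\begin{table}[htb]
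\centering
\begin{tabular}{|c|cccccc|}
\hline
$n$ & 2 & 3 & 4 & 5 & 6 & 7\\
\hline
$n^2-n+1$ & 3 & 7 & 13 & 21 & 31 & 43\\
$g(n)$ & 0.4621 & 0.9080 & 1.2274 & 1.4736 & 1.6731 & 1.8406\\
$b_n$ & 0.4621 & 0.4459 & 0.3194 & 0.2462 & 0.1996 & 0.1675\\
\hline
\end{tabular}
\medskip
\caption{Degree $n$ belongs to the effect sizes in $[b_{n+1},b_n]$.}
\label{tab:b}
\end{table}

\begin{lemma}\label{l:concave}
The sequence $(b_n)$ decreases strictly to zero. Hence, for $b>0$, an
integer $n\ge1$ maximizes $g(n)-bn$ if and only if
$b_{n+1}\le b\le b_n$.
\end{lemma}

\begin{proof}
For real $x\ge2$ put $v=x^2-x+1$, $d=x^2/(x-1)\ge4$, and $L=\log d$.
Then $g(x)=\log(x-1)+L/v$. From $L'\ge0$, $L''<(x-1)^{-2}$, and
$v/(x-1)=d-1$ we get
\[
g''=-\frac1{(x-1)^2}+\frac{L''}{v}-\frac{2L'v'}{v^2}+\frac{6L(v-1)}{v^3}
<\frac{v-1}{v^3}\bigl(6\log d-(d-1)^2\bigr)<0 .
\]
Thus $b_3>b_4>\cdots$. The inequality $b_2>b_3$ says that
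$2^{14}>24^3$. The limit is zero because $\log(n-1)<g(n)\le\log n$.
\end{proof}

\section{Regions of optimality for plane designs}
\label{s:regions}

We say that a plane design $S$ \emph{fits} $\beta$ if
\begin{equation}\label{eq:box}
b_{n_i(S)+1}\le|\beta_i|\le b_{n_i(S)}\qquad\text{for } i=1,\dots,k.
\end{equation}
For every plane design these inequalities define a full-dimensional box
in parameter space. On this box the value of the design equals
\[
U(\beta)=\sum_{i=1}^k\max_{n\ge1}\bigl(g(n)-|\beta_i|\,n\bigr).
\]
The next theorem compares this value with that of other saturated
designs. We discuss it first and prove it in
Section~\ref{s:proofDesign}.

\begin{thm}\label{t:design}
Let $\beta_1,\dots,\beta_k<0$.
\begin{enumerate}
\item\label{it:basic} Every saturated design $S$ that contains the
basic item satisfies $\Phi(S,\beta)\le U(\beta)$. Equality holds if and
only if $S$ is a plane design that fits~$\beta$.
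\item\label{it:all} If no $|\beta_i|$ lies in the open interval
$(1/40,\log2)$, then both statements in \eqref{it:basic} hold for all
saturated designs.
\item\label{it:asymp} Every saturated design satisfies
$\Phi(S,\beta)\le U(\beta)+\log p$. If $|\beta_i|\ge b_7$ for all~$i$,
then some plane design with degrees at most six has value at least
$U(\beta)-70$. Its efficiency relative to the best saturated design is
at least $\exp(-(70+\log p)/p)$.
\end{enumerate}
\end{thm}

Since $b_{42}<1/40$, part~\eqref{it:all} covers every plane design
built from projective planes of orders at least~$41$, with any number
of planes and any mixture of orders. Such a design is optimal among all
saturated designs on the whole box~\eqref{eq:box}.

\begin{example}
Let $k=22$. Suppose that two rules have effect $-1$, seven have effect
$-0.35$, and thirteen have effect $-0.25$. Table~\ref{tab:b} assigns
the degrees $1$, $3$, and~$4$. So a best saturated design containing
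the basic item tests each of the two strong rules alone, combines the
next seven along the lines of the Fano plane, and combines the last
thirteen along the lines of the plane of order three. No item mixes
rules from different groups. Relative to this design, the corner design
has efficiency about $0.72$.
\end{example}

\begin{remark}
The results of \cite{KOS,GHS} concern optimality among all approximate
designs. The corner design has this stronger property exactly when
$e^{\beta_i}+e^{\beta_j}+e^{\beta_i+\beta_j}\le1$ for all $i\ne j$
\cite[Theorem~1]{GHS}. Plane designs do not have it in general. For
instance, if all effects are equal, the optimal information matrix is
unique and hence invariant under permutations of the rules. That of a
design with two Fano planes is not invariant. Thus
Theorem~\ref{t:design} cannot be read off the Kiefer--Wolfowitz
theorem.
\end{remark}

\begin{remark}
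Let $n\ge42$, $k=n^2-n+1$, and $b_{n+1}<|\beta_i|<b_n$ for all~$i$.
Then the best saturated design has value $U(\beta)$ if and only if a
projective plane of order $n-1$ exists. A complete list of the regions
of optimality and their designs would therefore settle the existence of
projective planes of all these orders.
\end{remark}

Some hypothesis on $\beta$ is needed in part~\eqref{it:all}.

\begin{example}
Let $k=5$ and $\beta_i=-1/2$ for all $i$, so that $U(\beta)=-5/2$. The
five unit vectors and $\one$ form a saturated design with
$|\det F_S|=4$. Its value is $\log16-5>-5/2$.
\end{example}

We have not determined how far the constant $1/40$ can be raised. For
small planes, part~\eqref{it:asymp} only limits the gain from omitting
the basic item to a factor $p^{1/p}$ in efficiency.

\begin{question}
Does $\Phi(S,\beta)\le U(\beta)$ hold for all saturated designs as soon
as $|\beta_i|\le b_4$ for all~$i$?
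\end{question}

\subsection{Proof of Theorem~\ref{t:design}}
\label{s:proofDesign}
We use Theorems~\ref{t:bregman} and~\ref{t:affine} from the next
section. If $\zero\in S$, then $\det F_S=\pm\det A$, where the rows of
$A$ are the $k$ other settings in~$S$. The column sums of $A$ are the
$n_i(S)$. So \eqref{it:basic} follows from Theorem~\ref{t:bregman} and
Lemma~\ref{l:concave}.

For \eqref{it:all}, let $b=|\beta_i|$ and $1\le n\le30$. If
$b\ge\log2$, then $\log n-bn\le g(1)-b$. If $b\le1/40$, then
\[
\log n-bn\le\log30-30b<\log39-40b<g(40)-40b,
\]
because $\log(39/30)>1/4$. Theorem~\ref{t:affine} now gives
$\Phi(S,\beta)\le U(\beta)$, and it shows that equality forces
$\zero\in S$. In that case \eqref{it:basic} applies.

For \eqref{it:asymp}, apply Theorem~\ref{t:bregman} to $F_S$ itself.
The first column contributes $g(p)\le\log p$. If all effect sizes are
at least $b_7$, assign to each rule a degree $n\le6$ with
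$b_{n+1}\le|\beta_i|\le b_n$. Planes of all these degrees exist. Form
as many planes as possible from the rules of each degree, and give
degree one to the rules that are left over. There are at most
$2+6+12+20+30=70$ of them. Each lowers the value by at most
$g(n)-(n-1)b_{n+1}$, which is less than one by Table~\ref{tab:b}.
\qed

\section{A Br\'egman inequality for determinants}
\label{s:bregman}

Br\'egman~\cite{Bregman} proved that a 0/1-matrix with positive column
sums $n_i$ has permanent at most $\prod_i(n_i!)^{1/n_i}$. Direct sums
of all-ones blocks attain this bound. For the determinant, planes take
the place of these blocks.

\begin{thm}\label{t:bregman}
Let $A\in\{0,1\}^{k\times k}$ be nonsingular with column sums
$n_1,\dots,n_k$. Then $\log(\det A)^2\le\sum_ig(n_i)$, that is,
\[
|\det A|\le\prod_{i=1}^k
\Bigl(n_i\,(n_i-1)^{\binom{n_i}{2}}\Bigr)^{1/(n_i^2-n_i+1)}.
\]
Equality holds if and only if, up to permutations of rows and columns,
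$A$ is a direct sum of incidence matrices of planes.
\end{thm}

The second theorem says that a column of ones can be added at no cost,
provided that short columns are charged as in Hadamard's inequality.

\begin{thm}\label{t:affine}
Let $A\in\{0,1\}^{(k+1)\times k}$ have column sums $n_1,\dots,n_k$, and
let $F=(\one\;A)$ be nonsingular. Then
\[
\log(\det F)^2\le\sum_{i:\,n_i\le30}\log n_i+\sum_{i:\,n_i\ge31}g(n_i).
\]
If equality holds, then $A$ has a zero row.
\end{thm}

To compare with earlier work we keep only the total number of ones. Let
$\hat g$ be the piecewise linear function on $[1,\infty)$ that agrees
with $g$ at the integers.

\begin{cor}\label{c:sparse}
Let $c\ge1$ be real. A $k\times k$ matrix with entries in $\{0,1\}$ and
at most $ck$ ones has absolute determinant at most $e^{k\hat g(c)/2}$.
For $1\le c\le6$ this bound is attained up to a constant factor.
\end{cor}

\begin{proof}
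By Lemma~\ref{l:concave}, $\hat g$ is concave and increasing, so the
bound follows from Theorem~\ref{t:bregman} and Jensen's inequality. If
$n\le c\le n+1\le6$, take a direct sum of planes of degrees $n$ and
$n+1$ in suitable proportions and an identity matrix of bounded size.
\end{proof}

Ryser's bound~\cite{Ryser} in terms of the number of ones is attained
by symmetric block designs, but for fixed $c$ it improves on Hadamard's
$c^{k/2}$ only by a bounded factor. Exponential improvements are due to
Bruhn and Rautenbach~\cite{BR} for $c=2$ and to
Scheinerman~\cite{Scheinerman} for integers $c\ge3$. See also
Semonsen~\cite{Semonsen} for constant line sums. The case $c\le2$ of
Corollary~\ref{c:sparse} is the theorem of Araujo, Balogh, and
Wang~\cite{ABW}. For $c=3$ they obtain $2^{2k/3}$, and the corollary
gives the bound $24^{k/7}$ conjectured in~\cite{BR}. A bound in terms
of the total number of ones cannot tell rules with different effects
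apart. This is why Theorem~\ref{t:design} needs the column by column
form.

Our proofs start from two known devices. One is the doubly stochastic
scaling of Sinkhorn and Knopp~\cite{SK}, which Linial, Samorodnitsky,
and Wigderson~\cite{LSW} applied to permanents. The other is that lower
bounds on the entries of a positive definite matrix give an upper bound
on its determinant through a dual matrix with nonpositive off-diagonal
entries. This duality is familiar from Gaussian estimation under total
positivity~\cite{SH,LUZ}. The main step below is the construction of
such a dual matrix, together with a sharp lower bound on its
determinant.

\subsection{Determinants of correlation matrices}
For $\mu>0$ and $0\le\tau<1$ define
\begin{equation}\label{eq:Delta}
\Delta(\mu,\tau)=-\frac{\log(1-\tau)+\mu\log(1+\tau/\mu)}{1+\mu}
=\int_0^\tau\frac{x\,dx}{(1-x)(\mu+x)} .
\end{equation}
If a $v\times v$ correlation matrix has all off-diagonal entries equal
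to~$\tau$, then its log-determinant is $-v\,\Delta(1/(v-1),\tau)$. The
next proposition compares an arbitrary correlation matrix with these,
one pair of indices at a time.

Let $E$ be the edge set of a simple graph on $\{1,\dots,N\}$. Suppose
that each edge $e=\{s,t\}$ carries two positive numbers $m_{st}$ and
$m_{ts}$, and that $\sum_tm_{st}\le1$ for every~$s$. Here and below,
sums over $t$ run over the neighbors of~$s$. For a symmetric
$N\times N$ matrix $K$ put
\begin{equation}\label{eq:edge}
\omega_e=m_{st}+m_{ts},\qquad \mu_e=\sqrt{m_{st}m_{ts}},\qquad
\tau_e=\frac{2\mu_e}{\omega_e}K_{st}.
\end{equation}

\begin{prop}\label{p:corr}
Let $K$ be positive definite with unit diagonal, and choose any numbers
$\sigma_e\in(0,1)$. Then
\begin{equation}\label{eq:corr}
-\log\det K\ge\sum_{e\in E}\omega_e\bigl(\Delta(\mu_e,\sigma_e)
+\gamma_e(\tau_e-\sigma_e)\bigr),\qquad
\gamma_e=\frac{\sigma_e}{(1-\sigma_e)(\mu_e+\sigma_e)} .
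\end{equation}
If equality holds, then every connected component of the graph is
complete, and $\kappa_e=\mu_e/(\mu_e+\sigma_e)$ is constant on the
edges of each component.
\end{prop}

\begin{proof}
The definitions give
\begin{equation}\label{eq:kg}
\kappa_e+\gamma_e(1-\sigma_e)=1,\qquad
\kappa_e+\gamma_e(1+\mu_e)=\frac1{1-\sigma_e}.
\end{equation}
For $u\ge0$ put
\begin{align*}
q_e(u)&=\kappa_e+u+\min(\gamma_e,u/\mu_e),\\
Q_s(u)&=\sum_tm_{st}\,q_{\{s,t\}}(u)+\Bigl(1-\sum_tm_{st}\Bigr)(1+u).
\end{align*}
Let $\Theta(u)$ be the symmetric matrix of the positive definite
quadratic form
\begin{equation}\label{eq:form}
\sum_sQ_s(u)\,\xi_s^2+\sum_{e=\{s,t\}\in E}(\gamma_e-u/\mu_e)_+
\bigl(\sqrt{m_{st}}\,\xi_s-\sqrt{m_{ts}}\,\xi_t\bigr)^2 .
\end{equation}
Its entries are
\begin{equation}\label{eq:entries}
\begin{aligned}
\Theta(u)_{ss}&=1+u+\sum_tm_{st}(\kappa_{\{s,t\}}+\gamma_{\{s,t\}}-1),\\
\Theta(u)_{st}&=-(\gamma_e\mu_e-u)_+\quad\text{for } e=\{s,t\}\in E,
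\end{aligned}
\end{equation}
and all other entries vanish.

For large $a$ we can write $\Theta(u)=a(I-Z)$, where $Z$ has
nonnegative entries and its eigenvalues lie in $[0,1)$. The geometric
series shows that $\Theta(u)^{-1}$ has nonnegative entries. Except at
finitely many~$u$, the derivative $\Theta'(u)$ exists and has entries
in $\{0,1\}$. Moreover, $\Theta(u)-\diag(Q_s(u))$ is positive
semidefinite by~\eqref{eq:form}. These facts give
\begin{equation}\label{eq:derivative}
\frac{d}{du}\log\det\Theta(u)=\tr\bigl(\Theta(u)^{-1}\Theta'(u)\bigr)
\le\one^T\Theta(u)^{-1}\one\le\sum_s\frac1{Q_s(u)} .
\end{equation}
By \eqref{eq:entries}, $\log\det\Theta(u)-N\log(1+u)$ tends to zero as
$u\to\infty$. We integrate \eqref{eq:derivative} and then apply
convexity of $x\mapsto1/x$ to the convex combination that
defines~$Q_s$:
\begin{equation}\label{eq:jensen}
\begin{aligned}
\log\det\Theta(0)&\ge\sum_s\int_0^\infty\Bigl(\frac1{1+u}-\frac1{Q_s(u)}\Bigr)du\\
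&\ge\sum_{e\in E}\omega_e\int_0^\infty\Bigl(\frac1{1+u}-\frac1{q_e(u)}\Bigr)du .
\end{aligned}
\end{equation}
By \eqref{eq:kg}, $q_e$ rises from $\kappa_e$ to $1/(1-\sigma_e)$ with
slope $1+1/\mu_e$ and has slope one afterwards. So the last integral is
\[
-\log(1-\sigma_e)+\frac{\mu_e}{1+\mu_e}\log\bigl(\kappa_e(1-\sigma_e)\bigr)
=\Delta(\mu_e,\sigma_e).
\]
The eigenvalues of $\Theta(0)K$ are positive, and $\log x\le x-1$. With
\eqref{eq:entries} and \eqref{eq:kg} this yields
\begin{align*}
\log\det\Theta(0)+\log\det K&\le\tr(\Theta(0)K)-N\\
&=\sum_e\omega_e(\kappa_e+\gamma_e-1-\gamma_e\tau_e)
=\sum_e\omega_e\gamma_e(\sigma_e-\tau_e).
\end{align*}
This proves~\eqref{eq:corr}.

Suppose that equality holds. For $0<u<\min_e\gamma_e\mu_e$ the
geometric series shows that $(\Theta(u)^{-1})_{st}>0$ whenever $s$ and
$t$ lie in the same component. Equality in \eqref{eq:derivative} then
forces $\Theta'(u)_{st}=1$, so distinct vertices of a component are
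adjacent. Equality in the second step of \eqref{eq:jensen} forces
$q_e=q_{e'}$ for any two edges with a common vertex. Finally,
$q_e(0)=\kappa_e$.
\end{proof}

\subsection{The contribution of one column}
The function $\Delta$ is jointly convex. Indeed,
\[
\Delta(\mu,\tau)=\int_0^1
\frac{h}{\mu+h\tau}\Bigl(\frac{\tau}{\sqrt{1-h\tau}}\Bigr)^2dh ,
\]
and the square of a nonnegative convex function divided by a positive
linear function is convex. Put $\delta(n)=\log n-g(n)$. For $n\ge2$ put
$\nu_n=1/(n(n-1))$. From \eqref{eq:g} and \eqref{eq:Delta} we get
$\Delta(\nu_n,1/n)=\delta(n)$ and $\partial_\tau\Delta(\nu_n,1/n)=1$.
The tangent plane at this point gives
\begin{equation}\label{eq:tangent}
\Delta(\mu,\tau)\ge\Lambda_n(\mu,\tau):=
\delta(n)+\Bigl(\tau-\frac1n\Bigr)-C_n(\mu-\nu_n).
\end{equation}
We regard $\Lambda_n$ as a function on all of $\RR^2$. The constant
satisfies
\begin{equation}\label{eq:C}
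0<C_n=\int_0^{1/n}\frac{x\,dx}{(1-x)(\nu_n+x)^2}
\le\frac n{n-1}\Bigl(\log n-\frac{n-1}n\Bigr)\le\log n .
\end{equation}
Since $\Delta(\mu,0)=0$ for all $\mu>0$, we also have
$\Lambda_n(0,0)\le0$.

For a probability vector $a=(a_1,\dots,a_n)$ we measure the distance
from uniformity by
\[
X(a)=\sum_s\Bigl(a_s-\frac1n\Bigr)^2,\qquad D(a)=\sum_sa_s\log(na_s).
\]

\begin{lemma}\label{l:column}
Let $n\ge2$ and let $a$ be a probability vector of length~$n$. Then
\[
\sum_{\substack{s<t\\a_sa_t>0}}\frac{a_s+a_t}{n-1}\,
\Lambda_n\Bigl(\frac{\sqrt{a_sa_t}}{n-1},\frac{2a_sa_t}{a_s+a_t}\Bigr)
\ge\delta(n)-\varepsilon_nX(a),
\]
where $\varepsilon_n=\frac1{n-1}+\frac{(n-2)\log n}{2(n-1)^2}\le1$.
\end{lemma}

\begin{proof}
As $\Lambda_n(0,0)\le0$, we may include the pairs with $a_sa_t=0$,
setting both arguments of $\Lambda_n$ to zero. The weights
$(a_s+a_t)/(n-1)$ then sum to one. Since $\Lambda_n$ is affine, it
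suffices to compute the weighted means of its arguments. Write
$X=X(a)$, so that $\sum_sa_s^2=1/n+X$. The mean of the second argument
is
\[
\frac1{n-1}\sum_{s<t}2a_sa_t=\frac1n-\frac X{n-1}.
\]
The mean of the first is at most
\[
\frac1{2(n-1)^2}\sum_{s<t}(a_s+a_t)^2=\nu_n+\frac{(n-2)X}{2(n-1)^2}.
\]
Now use~\eqref{eq:C}. The bound $\varepsilon_n\le1$ follows from
$\log n\le n-1$.
\end{proof}

We also need some standard estimates for the relative entropy $D$. The
first is a form of Pinsker's inequality.

\begin{lemma}\label{l:entropy}
Let $a$ be a probability vector of length $n\ge2$. Then
$X(a)\le D(a)$, with equality only if $a$ is uniform. Moreover,
\[
(\log n-1)X(a)\le D(a),\qquad
\sum_{s<t}\bigl(\sqrt{a_s}-\sqrt{a_t}\bigr)^2\le nD(a).
\]
\end{lemma}

\begin{proof}
Put $\varphi(x,y)=x\log(x/y)-x+y$, so that
$D(a)=\sum_s\varphi(a_s,1/n)$. Taylor's formula and Jensen's inequality
give, for $x\ge0$ and $y>0$,
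\begin{equation}\label{eq:phi}
\varphi(x,y)=(x-y)^2\int_0^1\frac{(1-h)\,dh}{y+h(x-y)}
\ge\frac{3(x-y)^2}{2(x+2y)},
\end{equation}
with strict inequality unless $x=y$. By Cauchy--Schwarz,
$D(a)\ge\frac12(\sum_s|a_s-1/n|)^2$. This is at least $X(a)$, because
the positive and the negative deviations have the same absolute sum.
The integral in \eqref{eq:phi} decreases in~$x$. At $x=1$, $y=1/n$ it
equals $(\log n-1+1/n)/(1-1/n)^2\ge\log n-1$, which gives the second
claim. For the third, let $\rho=\sum_s\sqrt{a_s/n}$. The sum in
question equals $n(1-\rho^2)$, and $1-\rho^2\le-2\log\rho\le D(a)$ by
Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{t:bregman}}
\label{s:proofBregman}
We describe the scaling for any nonsingular real square matrix~$Y$,
since it is used twice. Set to zero each entry of $Y$ that occurs in no
nonzero term of the Leibniz expansion. The resulting matrix $\tilde Y$
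has the same determinant, and each of its nonzero entries occurs in a
nonzero term. By the theorem of Sinkhorn and Knopp~\cite{SK}, a nonzero
nonnegative matrix with the latter property can be made doubly
stochastic by positive row and column factors. So there are $x_s,z_i>0$
such that
\[
B_{si}=\sqrt{x_sz_i}\,\tilde Y_{si},\qquad W_{si}=B_{si}^2
\]
defines a doubly stochastic matrix~$W$. Then $K=BB^T$ is positive
definite with unit diagonal. As
$\sum_{s,i}W_{si}\log(x_sz_i)=\sum_s\log x_s+\sum_i\log z_i$, we obtain
\begin{equation}\label{eq:scaling}
\log(\det Y)^2=\log\det K+\sum_{s,i}W_{si}\log\frac{Y_{si}^2}{W_{si}} .
\end{equation}
Suppose that column $i$ of $Y$ is a 0/1-vector with $n_i$ ones. Then
column $i$ of $W$ is a probability vector on these $n_i$ positions. Let
$X_i$ and $D_i$ be its values of $X$ and~$D$. This column contributes
$\log n_i-D_i$ to the sum in~\eqref{eq:scaling}.

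Next we choose the graph for Proposition~\ref{p:corr}. Let $J$ be a set
of 0/1-columns of $Y$ with $n_i\ge2$. For a pair of rows $e=\{s,t\}$
let $J_e=\{i\in J:W_{si}W_{ti}>0\}$. Let $E$ consist of the pairs with
$J_e\ne\emptyset$, and put
\[
m_{st}=\sum_{i\in J_e}\frac{W_{si}}{n_i-1}.
\]
Column $i$ joins $s$ to at most $n_i-1$ other rows, so
$\sum_tm_{st}\le1$. For $i\in J_e$ define
\[
\omega_{ie}=\frac{W_{si}+W_{ti}}{n_i-1},\qquad
\mu_{ie}=\frac{\sqrt{W_{si}W_{ti}}}{n_i-1},\qquad
\tau_{ie}=\frac{2W_{si}W_{ti}}{W_{si}+W_{ti}} .
\]
The ratio $W_{si}/W_{ti}=x_s/x_t$ is the same for all $i\in J_e$. With
$\theta_e=2\sqrt{x_sx_t}/(x_s+x_t)\le1$ and the
notation~\eqref{eq:edge}, it follows that
\begin{equation}\label{eq:split}
\begin{gathered}
\omega_e=\sum_{i\in J_e}\omega_{ie},\qquad
\mu_e=\sum_{i\in J_e}\mu_{ie},\qquad
\frac{2\mu_e}{\omega_e}=\frac{2\mu_{ie}}{\omega_{ie}}=\theta_e,\\
\tau_e=\theta_eK_{st},\qquad
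\tau_{ie}=\theta_eB_{si}B_{ti}=\theta_e(n_i-1)\mu_{ie}.
\end{gathered}
\end{equation}
In this notation Lemma~\ref{l:column} reads
\begin{equation}\label{eq:column}
\sum_{e:\,i\in J_e}\omega_{ie}\Lambda_{n_i}(\mu_{ie},\tau_{ie})
\ge\delta(n_i)-\varepsilon_{n_i}X_i\qquad(i\in J).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:bregman}]
Take $Y=A$ and $J=\{i:n_i\ge2\}$. By \eqref{eq:scaling} we have to show
that $-\log\det K\ge\sum_i(\delta(n_i)-D_i)$. Columns with $n_i=1$
contribute zero to this sum.

By \eqref{eq:split}, $\tau_e=\sum_{i\in J_e}\tau_{ie}$, and this number
lies in $(0,1)$. In the formula
\[
\mu\Delta(\mu,\tau)=\int_0^\tau\frac{\mu x\,dx}{(1-x)(\mu+x)}
\]
the integrand increases strictly in both $\mu>0$ and $x\in(0,1)$.
Cutting $[0,\tau_e]$ into intervals of lengths $\tau_{ie}$ shows that
$\mu_e\Delta(\mu_e,\tau_e)\ge\sum_{i\in J_e}\mu_{ie}\Delta(\mu_{ie},\tau_{ie})$,
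with equality only if $|J_e|=1$. We multiply this by $2/\theta_e$ and
combine it with Proposition~\ref{p:corr} for $\sigma_e=\tau_e$. Then we
apply \eqref{eq:tangent}, \eqref{eq:column}, and Lemma~\ref{l:entropy}:
\begin{align*}
-\log\det K\ge\sum_{e\in E}\omega_e\Delta(\mu_e,\tau_e)
&\ge\sum_{e\in E}\sum_{i\in J_e}\omega_{ie}\Delta(\mu_{ie},\tau_{ie})\\
&\ge\sum_{i\in J}\bigl(\delta(n_i)-X_i\bigr)
\ge\sum_{i\in J}\bigl(\delta(n_i)-D_i\bigr).
\end{align*}
This proves the inequality.

Direct sums of planes give equality by the definition of~$g$.
Conversely, suppose that equality holds. Lemma~\ref{l:entropy} shows
that $W_{si}=A_{si}/n_i$ for all $s$ and~$i$. In particular, a column
with a single one splits off as a $1\times1$ block. Each edge $e$ has
$|J_e|=1$, so two rows share at most one column. If $J_e=\{i\}$, then
$\mu_e=\nu_{n_i}$ and $\tau_e=1/n_i$, whence $\kappa_e=1/n_i$.

Consider a component of the graph with at least two rows, together with
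the columns that meet it. By Proposition~\ref{p:corr}, any two of these
rows share exactly one column, and all these columns have the same
sum~$n$. Since $W$ is doubly stochastic, each of the rows has $n$ ones.
Hence there are $n(n-1)+1$ rows and equally many columns, and they form
a plane of degree~$n$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:affine}}
For long columns the last step above uses only a small part of~$D_i$.
The following lemma shows that the rest pays for the intercept. We set
$\varphi(0,0)=0$.

\begin{lemma}\label{l:row}
Let $0\le\pi\le1$ and $T\ge0$, where $\pi=1$ if $T=0$, and $\pi=0$ if
$T=1$. Then
\[
\pi\log\frac{(1-T)^2}{\pi}+\frac{\pi(1-\pi)}{30}
\le\frac{19}{20}\,\varphi(1-\pi,T).
\]
If equality holds and $\pi>0$, then $T=0$.
\end{lemma}

\begin{proof}
Put $\alpha=19/40$ and $R=1-\pi$. The case $\pi=0$ is clear. For
$\pi=1$ the claim is $\log|1-T|\le\alpha T$. It holds strictly for
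$0<T<1$. It also holds strictly for $T>1$, since
$\log(T-1)\le(T-1)/e$.

Now fix $0<\pi<1$, and let $h(T)$ be the left side minus the right
side. As $T$ tends to $0$, $1$, or~$\infty$, $h(T)$ tends to $-\infty$.
So it suffices to prove $h(T)<0$ when $h'(T)=0$. Put $x=R/T>0$ and
$y=\alpha(x-1)$. Then $h'(T)=0$ means $\pi=y(1-T)$. Together with
$\pi=1-xT$ this gives
\[
T=\frac{1-y}{x-y},\qquad 1-T=\frac{x-1}{x-y},\qquad
\text{where } x-y=(1-\alpha)x+\alpha>0 .
\]
Hence $y<1$, that is, $x<1+1/\alpha$. Let $z=\sqrt{\alpha(x-y)}$. Then
$\alpha<z<1$ and $1-z^2=(1-\alpha)(1-y)$. We estimate the three terms
of~$h$, using \eqref{eq:phi} for the last one:
\begin{gather*}
\log\frac{(1-T)^2}{\pi}=\log\frac1{z^2}\le\frac{1-z^2}{z}
=\frac{(1-\alpha)(1-y)}{z},\\
R=\frac{x(1-y)}{x-y}\le(1+\alpha)(1-y),\qquad
2\alpha\varphi(R,T)\ge\frac{3\alpha T(x-1)^2}{x+2}=\frac{3\pi(1-y)}{x+2}.
\end{gather*}
Since $(1+\alpha)/30<1/20$, it remains to show that
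\[
(x+2)\Bigl(\frac{1-\alpha}{z}+\frac1{20}\Bigr)<3 .
\]
Here $x+2=\frac{z^2}{\alpha(1-\alpha)}+\frac{2-3\alpha}{1-\alpha}$. The
left side is thus a positive combination of $z^2$, $z$, $1$, and $1/z$,
and so it is convex in~$z$. At $z=\alpha$, where $x=0$, it is less
than $2.32$. At $z=1$, where $x=59/19$, it is less than $2.94$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:affine}]
Put $T_s=\sum_iA_{si}/n_i$. Let $Y$ arise from $F$ by replacing the
column of ones with the column $(1-T_s)_s$, which we index by~$0$. Then
$\det Y=\det F$. We scale $Y$ as in Section~\ref{s:proofBregman}, write
$\pi_s=W_{s0}$, and take $J=\{i\ge1:n_i\ge31\}$. We claim that
\begin{equation}\label{eq:claim}
-\log\det K\ge\sum_{i\in J}\Bigl(\delta(n_i)-\frac{D_i}{20}\Bigr)
-\frac1{30}\sum_s\pi_s(1-\pi_s).
\end{equation}

Column $0$ may have entries of both signs, so $K$ may have negative
entries. We therefore apply Proposition~\ref{p:corr} with the root
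$\sigma_e\in(0,1)$ of $\sigma^2=\mu_e(1-\sigma)$. This makes
$\gamma_e=1$. By \eqref{eq:tangent},
$\Delta(\mu_e,\sigma_e)+\tau_e-\sigma_e\ge\Lambda_n(\mu_e,\tau_e)$ for
every $n\ge2$. Hence
\[
-\log\det K\ge\sum_{e\in E}\sum_{i\in J_e}\omega_{ie}\Lambda_{n_i}(\mu_e,\tau_e).
\]
All other columns of $B$ are nonnegative. So \eqref{eq:split} gives,
for $e=\{s,t\}$,
\begin{align*}
\omega_e\tau_e&\ge2\mu_eB_{s0}B_{t0}+\omega_e\sum_{i\in J_e}\tau_{ie}\\
&=2\mu_eB_{s0}B_{t0}+\sum_{i\in J_e}\omega_{ie}
\bigl(\tau_{ie}+\theta_e(n_i-1)(\mu_e-\mu_{ie})\bigr).
\end{align*}
Since each $\Lambda_n$ is affine, we conclude that
$-\log\det K\ge\Sigma_1+\Sigma_2-\Sigma_3$, where
\begin{gather*}
\Sigma_1=\sum_e\sum_{i\in J_e}\omega_{ie}\Lambda_{n_i}(\mu_{ie},\tau_{ie}),
\qquad
\Sigma_2=\sum_{e=\{s,t\}}2\mu_eB_{s0}B_{t0},\\
\Sigma_3=\sum_e\sum_{i\in J_e}\omega_{ie}
\bigl(C_{n_i}-\theta_e(n_i-1)\bigr)_+\,\mu_e .
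\end{gather*}
We bound the three sums in turn. For $n\ge31$ we have
\[
\frac{\varepsilon_n}{\log n-1}\le\frac{1+\frac12\log n}{(n-1)(\log n-1)}<0.04,
\]
because the middle expression decreases in~$n$ and is below $0.038$ at
$n=31$. By \eqref{eq:column} and Lemma~\ref{l:entropy},
$\Sigma_1\ge\sum_{i\in J}(\delta(n_i)-0.04\,D_i)$. The second sum is
\[
\Sigma_2=\sum_{i\in J}\frac1{n_i-1}
\biggl(\Bigl(\sum_sB_{si}B_{s0}\Bigr)^2-\sum_sW_{si}\pi_s\biggr)
\ge-\frac1{30}\sum_s\pi_s(1-\pi_s).
\]
For the third, note that $m_{st}\le1/30$, so that
$\mu_e=\theta_e\omega_e/2\le\theta_e/30$. By \eqref{eq:C}, a term with
$n_i=n$ vanishes unless $\theta_e\le\log n/(n-1)<0.12$. In that case
\[
\bigl(C_n-\theta_e(n-1)\bigr)_+\,\mu_e\le\frac{(\log n)^2}{120(n-1)}
<0.0033<0.004\,(1-\theta_e).
\]
Also $\omega_{ie}(1-\theta_e)=(\sqrt{W_{si}}-\sqrt{W_{ti}})^2/(n_i-1)$.
Lemma~\ref{l:entropy} therefore gives
$\Sigma_3\le0.004\cdot\frac{31}{30}\sum_{i\in J}D_i$. The three bounds
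prove~\eqref{eq:claim}.

The function $\varphi$ is convex and homogeneous of degree one, and
hence subadditive. Summing along rows gives
\[
\sum_{i=1}^kD_i=\sum_s\sum_{i:\,A_{si}=1}\varphi(W_{si},1/n_i)
\ge\sum_s\varphi(1-\pi_s,T_s).
\]
We insert this and \eqref{eq:claim} into \eqref{eq:scaling}, and use
$D_i\ge0$ for the columns outside~$J$:
\begin{multline*}
\log(\det F)^2\le\sum_{i:\,n_i\le30}\log n_i+\sum_{i:\,n_i\ge31}g(n_i)\\
+\sum_s\Bigl(\pi_s\log\frac{(1-T_s)^2}{\pi_s}+\frac{\pi_s(1-\pi_s)}{30}
-\frac{19}{20}\varphi(1-\pi_s,T_s)\Bigr).
\end{multline*}
If $T_s=0$, then row $s$ of $A$ is zero and $\pi_s=1$. If $T_s=1$, then
$Y_{s0}=0$ and $\pi_s=0$. So Lemma~\ref{l:row} applies, and no term of
the last sum is positive. Some $\pi_s$ is positive because
$\sum_s\pi_s=1$. In the case of equality, this row has $T_s=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABW}
I.~Araujo, J.~Balogh, and Y.~Wang, \emph{Maximum determinant and
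permanent of sparse 0-1 matrices}, Linear Algebra Appl. \textbf{645}
(2022), arXiv:2011.01892.

\bibitem{Bregman}
L.~M. Br\'egman, \emph{Some properties of nonnegative matrices and
their permanents}, Soviet Math. Dokl. \textbf{14} (1973), 945--949.

\bibitem{BR}
H.~Bruhn and D.~Rautenbach, \emph{Maximal determinants of combinatorial
matrices}, Linear Algebra Appl. \textbf{553} (2018), 37--57.

\bibitem{GHS}
U.~Gra{\ss}hoff, H.~Holling, and R.~Schwabe, \emph{$D$-optimal design
for the Rasch counts model with multiple binary predictors}, British J.
Math. Statist. Psych. \textbf{73} (2020), arXiv:1810.03893.

\bibitem{KOS}
T.~Kahle, K.-F. Oelbermann, and R.~Schwabe, \emph{Algebraic geometry of
Poisson regression}, J. Algebr. Stat. \textbf{7} (2016), 29--44.

\bibitem{LUZ}
S.~Lauritzen, C.~Uhler, and P.~Zwiernik, \emph{Maximum likelihood
estimation in Gaussian models under total positivity}, Ann. Statist.
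\textbf{47} (2019), 1835--1863.

\bibitem{LSW}
N.~Linial, A.~Samorodnitsky, and A.~Wigderson, \emph{A deterministic
strongly polynomial algorithm for matrix scaling and approximate
permanents}, Combinatorica \textbf{20} (2000), 545--568.

\bibitem{Ryser}
H.~J. Ryser, \emph{Maximal determinants in combinatorial
investigations}, Canad. J. Math. \textbf{8} (1956), 245--249.

\bibitem{Scheinerman}
D.~Scheinerman, \emph{Maximal determinants of sparse zero-one
matrices}, preprint (2019), arXiv:1902.09644.

\bibitem{Semonsen}
J.~Semonsen, \emph{An asymptotic determinant bound on 0-1 matrices with
fixed row sums}, preprint (2020), arXiv:2002.02482.

\bibitem{SK}
R.~Sinkhorn and P.~Knopp, \emph{Concerning nonnegative matrices and
doubly stochastic matrices}, Pacific J. Math. \textbf{21} (1967),
343--348.

\bibitem{SH}
M.~Slawski and M.~Hein, \emph{Estimation of positive definite
$M$-matrices and structure learning for attractive Gaussian Markov
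random fields}, Linear Algebra Appl. \textbf{473} (2015), 145--179.

\end{thebibliography}

\end{document}
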